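\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gapmin}{\Delta_{\min}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\title{A Short Proof of Logarithmic Regret for $Q$-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Yang and Du proved that optimistic $Q$-learning has expected regret $\cO\big(\frac{H^6SA}{\gapmin}\log(SAT)\big)$ over $T$ steps of an episodic MDP with $S$ states, $A$ actions, horizon $H$ and minimum positive gap $\gapmin$. This paper gives a short proof whose only outside tool is Hoeffding's inequality. One telescoping recursion replaces the weighted error sums and the dyadic counting of the original argument. The proof also lowers $H^6$ to $H^5$, which is the best possible power for this algorithm.
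\end{abstract}

\section{Introduction}

$Q$-learning \citep{watkins} learns to act in an unknown environment by keeping running averages of observed values, without estimating a transition model. \citet{jin} showed that a suitable step size and exploration bonus give it $\sqrt T$-type regret in every episodic tabular Markov decision process (MDP). \citet{yang} then showed that the same algorithm does much better when every sub-optimal action loses at least $\gapmin$. Their main result (Theorem~3.1 of their paper) is
\begin{equation}\label{eq:yyd}
\E[\regret(K)]\le \cO\!\left(\frac{H^6SA}{\gapmin}\log(SAT)\right).
\end{equation}

The $\sqrt T$ bound follows from one recursion over the levels $h=1,\dots,H$, whereas the known proofs of \eqref{eq:yyd} need a good deal more. We show that one recursion is enough for the logarithmic bound too.

\paragraph{Our Contributions}
We prove \eqref{eq:yyd} for the same algorithm and under the same assumptions, with $H^5$ in place of $H^6$ and with explicit constants. The proof is complete in Section~\ref{sec:proof}, including the concentration and step-size facts that \citet{yang} import from \citet{jin}. Two by-products are a bound in terms of the individual gaps and an example showing that $H^5$ is tight for the algorithm.

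\paragraph{Main Challenges}
The estimation error at level $h$ is at most an average of bonuses and of earlier errors at level $h+1$. The sum of all errors grows like $\sqrt T$, so a logarithmic bound must discard the small ones. The natural way to do so is the clipping map $z\mapsto z\cdot\mathbb I[z\ge\gapmin]$. This map is not convex, so it cannot be moved inside the average.

\citet{yang} therefore count the large errors indirectly. They bound the weighted sum of errors for an arbitrary weight sequence. This requires building new weights at each later level, tracking two norms of those weights, and applying the rearrangement and Cauchy--Schwarz inequalities. They then split the errors into dyadic ranges, take indicator weights for each range and each level, and solve a quadratic inequality for each count.

\paragraph{Technique Overview}
Two observations make all of these steps unnecessary. First, small errors can be discarded by the \emph{convex} map $z\mapsto(z-\eps_h)_+$, which does move inside the average. If the threshold $\eps_h$ drops by $\gapmin/(2H)$ from each level to the next, that amount is subtracted from every bonus, and the bonuses become summable. Second, at the greedy action,
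\[
\text{gap}+\text{error of }V_h\ \le\ \text{error of }Q_h .
\]
The original proof drops the error of $V_h$ here, and must then restart its recursion from every level. We keep this term, because it is exactly what level $h-1$ needs to have bounded. The errors then telescope and only the gaps remain.

\paragraph{Organization}
Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:pre} fixes the setting. The results are stated in Section~\ref{sec:main}, and the main theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} lists open directions. The appendix proves the two by-products.

\subsection{Related Work}\label{sec:rel}

\paragraph{Weighted Sums of Errors}
The weighted sums of \citet{yang} follow \citet{dong}, and they underlie much of the later gap-dependent analysis of $Q$-learning. \citet{zheng} use them for variance-reduced algorithms. \citet{zhang25} obtain a fine-grained bound for the algorithm studied here, which gives a second proof of \eqref{eq:yyd} with the same worst-case factor $H^6$. That proof tracks the weights separately for each state-action pair and adds an induction on visit counts. \citet{zhang26} extend it to Bernstein bonuses. The excess of a value estimate over $V^*$ plus a fixed threshold appears in their work, where it serves to control variance estimates.

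\paragraph{Clipping}
The idea of ignoring bonuses below $\gapmin/(2H)$ is due to \citet{sj}, who analyze model-based algorithms through auxiliary half-clipped value functions. Our thresholds are a convex version of their idea. The closest model-free arguments are those of \citet{cao} and \citet{xu}. The former clip the bonus in the $Q$-learning recursion, but their tabular bound keeps a $\sqrt{SK}$ term. The latter obtain logarithmic regret for a different algorithm with upper and lower confidence bounds, by defining clipped copies of the confidence widths and comparing them with the true widths. See also \citet{golowich}, and the corrections in \citet{zhang25}. Our proof needs no auxiliary process or comparison lemma.

Lemmas~\ref{lem:conc} and~\ref{lem:avg} below are versions of lemmas of \citet{jin}, and identity \eqref{eq:decomp} is standard. The new step is Lemma~\ref{lem:rec}.

\section{Preliminaries}\label{sec:pre}

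\paragraph{Episodic MDP}
There are $S$ states, $A$ actions and $H$ levels. Taking action $a$ in state $x$ at level $h$ earns a deterministic reward $r_h(x,a)\in[0,1]$ and leads to a state drawn from $P_h(\cdot\mid x,a)$. Write $P_hf(x,a)$ for the mean of $f$ under this distribution. Let $V_h^\pi(x)$ be the expected reward of policy $\pi$ from state $x$ at level $h$ to the end of the episode. The optimal values lie in $[0,H]$ and satisfy
\[
Q_h^*=r_h+P_hV_{h+1}^*,\qquad V_h^*(x)=\max_aQ_h^*(x,a),\qquad V_{H+1}^*=0.
\]
The learner plays $K$ episodes, for a total of $T=KH$ steps. In episode $k$ an adversary, who may use the past, picks the initial state $x_1^k$. The learner follows a policy $\pi^k$ and visits the pairs $(x_h^k,a_h^k)$. Its regret is
\[
\regret(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(x_1^k).
\]

\paragraph{Optimistic $Q$-learning}
Algorithm~\ref{alg} is the algorithm of \citet{jin} as analyzed by \citet{yang}. Its parameters are
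\[
\alpha_t=\frac{H+1}{H+t},\qquad b_t=c\sqrt{\frac{H^3\iota}{t}},\qquad \iota=\log(SAT^2).
\]
We allow any constant $c\ge1$, which covers their choice $c=4$. The policy $\pi^k$ is greedy for the table held at the start of episode $k$.

\begin{algorithm}[ht]
\caption{$Q$-learning with UCB-Hoeffding}\label{alg}
\begin{algorithmic}[1]
\State Set $Q_h\equiv H$ and $V_h\equiv H$ for $h\in[H]$, and $V_{H+1}\equiv0$.
\For{$k=1,\dots,K$}
\For{$h=1,\dots,H$}
\State In the current state $x$, play $a\in\arg\max_{a'}Q_h(x,a')$ and observe the next state $x'$.
\State Let $t$ be the number of visits to $(x,a,h)$ so far, including this one.
\State $Q_h(x,a)\gets(1-\alpha_t)Q_h(x,a)+\alpha_t\,[\,r_h(x,a)+V_{h+1}(x')+b_t\,]$.
\State $V_h(x)\gets\min\{H,\max_{a'}Q_h(x,a')\}$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}[Sub-optimality Gaps]
Let $\Delta_h(x,a)=V_h^*(x)-Q_h^*(x,a)$, and let $\gapmin$ be the smallest positive value of $\Delta_h(x,a)$ over all $(x,a,h)$.
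\end{definition}

If no gap is positive, the regret is zero. We exclude this case, so $A\ge2$ and $0<\gapmin\le H$. Optimal actions need not be unique.

\paragraph{Hoeffding's Inequality}
If $Z_1,\dots,Z_t$ are independent with mean zero and $Z_i$ lies in an interval of length $\ell_i$, then $\mathbb P(|\sum_iZ_i|>u)\le2\exp(-2u^2/\sum_i\ell_i^2)$ for all $u>0$ \citep{hoeffding}.

\section{Main Theoretical Results}\label{sec:main}

\begin{theorem}[Logarithmic Regret of $Q$-learning]\label{thm:main}
For every episodic MDP and every $K\ge1$, Algorithm~\ref{alg} satisfies
\[
\E[\regret(K)]\le\frac{16ec^2H^5SA\,\iota}{\gapmin}+2eH^2SA+2H
=\cO\!\left(\frac{H^5SA}{\gapmin}\log(SAT)\right).
\]
\end{theorem}

The $\cO(\cdot)$ form holds because $\gapmin\le H$ and $\log2\le\iota\le2\log(SAT)$. In particular, Theorem~\ref{thm:main} implies \eqref{eq:yyd}.

\paragraph{Two By-products}
Neither of the next two results is used in the proof of Theorem~\ref{thm:main}. The first comes from changing one inequality in that proof.

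\begin{proposition}[Individual Gaps]\label{prop:fine}
Let $Z_{\mathrm{opt}}$ be the set of triples $(x,a,h)$ with zero gap. Then Algorithm~\ref{alg} satisfies
\[
\E[\regret(K)]\le\cO\Bigg(\Bigg(\sum_{(x,a,h)\notin Z_{\mathrm{opt}}}\frac{H^3}{\Delta_h(x,a)}+\frac{H^4|Z_{\mathrm{opt}}|}{\gapmin}\Bigg)\log(SAT)\Bigg).
\]
\end{proposition}

The bound of this form in \citet{zhang25} has $H^5$ in both terms. They also give a refinement with a separate minimum gap for each level, which we do not pursue.

\begin{proposition}[Tightness for Algorithm~\ref{alg}]\label{prop:lower}
Let $H,S,A\ge2$ and $0<\Delta\le1$. There is an MDP with $\gapmin=\Delta$ and a sequence of initial states on which Algorithm~\ref{alg} has $\regret(K)\ge c^2H^5SA\,\iota/(32\Delta)$ for all sufficiently large $K$.
\end{proposition}

\citet{yang} suspected that $H^6$ was not optimal. Theorem~\ref{thm:main} confirms this, and Proposition~\ref{prop:lower} shows that any lower power than $H^5$ requires changing the algorithm.

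\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{Notations}
Write $z_+=\max\{z,0\}$. Let $Q_h^k,V_h^k$ be the tables at the start of episode $k$, and let
\[
\phi_h^k=(V_h^k-V_h^*)(x_h^k)
\]
be the error at the visited state, so that $\phi_{H+1}^k=0$. For a sequence $y_1,y_2,\dots$, define its running average by $\bar y_0=0$ and $\bar y_t=(1-\alpha_t)\bar y_{t-1}+\alpha_ty_t$. Let $\alpha_t^i$ be the coefficient of $y_i$ in $\bar y_t$, so that $\bar y_t=\sum_{i=1}^t\alpha_t^iy_i$.

\paragraph{From Regret to Gaps}
For a policy $\pi$ and $a=\pi_h(x)$, the Bellman equations give
\[
(V_h^*-V_h^\pi)(x)=\Delta_h(x,a)+P_h(V_{h+1}^*-V_{h+1}^\pi)(x,a).
\]
Iterating this along each episode and taking expectations yields
\begin{equation}\label{eq:decomp}
\E[\regret(K)]=\E\sum_{h=1}^HG_h,\qquad\text{where }G_h=\sum_{k=1}^K\Delta_h(x_h^k,a_h^k).
\end{equation}

For each triple $(x,a,h)$, draw hidden independent samples $X_1,\dots,X_K\sim P_h(\cdot\mid x,a)$ in advance, and reveal $X_i$ as the next state at the $i$-th visit. This does not change the law of the process. Put $\xi_i=V_{h+1}^*(X_i)-P_hV_{h+1}^*(x,a)$.

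\begin{definition}[Concentration Event]
$\cE$ is the event that $|\bar\xi_t|\le b_t$ for every triple $(x,a,h)$ and every $t\in[K]$.
\end{definition}

\begin{lemma}[Concentration and Optimism]\label{lem:conc}
We have $\mathbb P(\cE)\ge1-2/T$. On $\cE$, every $\phi_h^k$ is nonnegative. Also on $\cE$, if the visits to $(x,a,h)$ before episode $k$ took place in episodes $k_1<\dots<k_t$ with $t\ge1$, then
\begin{equation}\label{eq:upper}
(Q_h^k-Q_h^*)(x,a)\le\sum_{i=1}^t\alpha_t^i\big(\phi_{h+1}^{k_i}+2b_i\big).
\end{equation}
\end{lemma}

The quantity we track is the total error in excess of a threshold that decreases with the level:
\[
\Phi_h=\sum_{k=1}^K(\phi_h^k-\eps_h)_+,\qquad \eps_h=(H+1-h)\,\eta,\qquad \eta=\frac{\gapmin}{2H}.
\]
Note that $0\le\eps_h\le\gapmin/2$ and $\Phi_{H+1}=0$.

\begin{lemma}[One-level Recursion]\label{lem:rec}
Let $D=H+4b_1^2/\eta$. On $\cE$, for every $h\in[H]$,
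\[
\tfrac12G_h+\Phi_h\le\Big(1+\frac1H\Big)\big(\Phi_{h+1}+SAD\big).
\]
\end{lemma}

We deduce the theorem first and then prove the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiply the inequality of Lemma~\ref{lem:rec} by $(1+1/H)^{h-1}$ and sum over $h$. The terms $\Phi_2,\dots,\Phi_H$ cancel. Since $1\le(1+1/H)^j\le e$ for $0\le j\le H$, on $\cE$ we get
\begin{equation}\label{eq:total}
\tfrac12\sum_{h=1}^HG_h+\Phi_1\le eHSAD .
\end{equation}
Off $\cE$, we still have $\sum_hG_h\le TH$. By \eqref{eq:decomp} and Lemma~\ref{lem:conc}, the expected regret is at most $2eHSAD+2H$. Finally, $D=H+8c^2H^4\iota/\gapmin$.
\end{proof}

The proofs of both lemmas use the following facts about the step size.

\begin{lemma}[Running Averages]\label{lem:avg}
\textup{(i)} For $t\ge1$, the weights $\alpha_t^1,\dots,\alpha_t^t$ lie in $[0,\alpha_t]$ and sum to $1$.
\textup{(ii)} If all $y_t\ge0$, then $\sum_{t=1}^n\bar y_t\le(1+1/H)\sum_{t=1}^ny_t$ for every $n$.
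\end{lemma}

\begin{proof}
Part (i) follows by induction from $\alpha_1=1$ and $(1-\alpha_t)\alpha_{t-1}=\frac{t-1}{H+t-1}\alpha_t\le\alpha_t$. For (ii), write the recursion as $H\bar y_t+t\bar y_t-(t-1)\bar y_{t-1}=(H+1)y_t$, sum over $t\le n$, and drop $n\bar y_n\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
For a fixed triple, the $\xi_i$ are independent, have mean zero, and lie in an interval of length $H$. By Lemma~\ref{lem:avg}(i), $\sum_i(\alpha_t^i)^2\le\alpha_t\le2H/t$. Hoeffding's inequality gives $\mathbb P(|\bar\xi_t|>b_t)\le2e^{-c^2\iota}\le2/(SAT^2)$. There are $SAT$ choices of $(x,a,h,t)$, so $\mathbb P(\cE)\ge1-2/T$.

The target in the $i$-th update of $Q_h(x,a)$ is
\[
r_h(x,a)+V_{h+1}^{k_i}(X_i)+b_i=Q_h^*(x,a)+\phi_{h+1}^{k_i}+\xi_i+b_i .
\]
Since $\alpha_1=1$ erases the initial value,
\[
(Q_h^k-Q_h^*)(x,a)=\sum_{i=1}^t\alpha_t^i\phi_{h+1}^{k_i}+\bar\xi_t+\bar b_t .
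\]
The bonuses decrease, so on $\cE$ we have $|\bar\xi_t|\le b_t\le\bar b_t$. Hence $0\le\bar\xi_t+\bar b_t\le2\bar b_t$, and the upper bound gives \eqref{eq:upper}. The lower bound gives $\phi_h^k\ge0$ by downward induction from $\phi_{H+1}^k=0$. Indeed, if $\phi_{h+1}^k\ge0$ for all $k$, then $Q_h^k\ge Q_h^*$ at visited pairs. At unvisited pairs $Q_h^k=H\ge Q_h^*$. Thus $V_h^k\ge V_h^*$ for all $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Fix a pair $(x,a)$ that is visited at level $h$, in episodes $k_1<\dots<k_n$, and write $\Delta=\Delta_h(x,a)$. In each such episode $k$,
\begin{equation}\label{eq:key}
\tfrac12\Delta+(\phi_h^k-\eps_h)_+\ \le\ (\Delta+\phi_h^k-\eps_h)_+\ \le\ \big((Q_h^k-Q_h^*)(x,a)-\eps_h\big)_+ .
\end{equation}
The first inequality is an equality if $\Delta=0$. If $\Delta>0$, then $0\le\eps_h\le\Delta/2$ and $\phi_h^k\ge0$, so $\frac12\Delta+\phi_h^k$ lies between its two sides. The second inequality holds because $\Delta+\phi_h^k=V_h^k(x)-Q_h^*(x,a)$, and $V_h^k(x)\le Q_h^k(x,a)$ for the greedy action $a$.

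For $k=k_1$, the right side of \eqref{eq:key} is at most $H$. For $k=k_{t+1}$ with $t\ge1$, use \eqref{eq:upper}, Lemma~\ref{lem:avg}(i) and $\eps_h=\eps_{h+1}+\eta$ to bound it by
\[
\Big(\sum_{i=1}^t\alpha_t^i\big(\phi_{h+1}^{k_i}-\eps_{h+1}+2b_i-\eta\big)\Big)_+\le\bar y_t,
\qquad\text{where }y_i=(\phi_{h+1}^{k_i}-\eps_{h+1})_++(2b_i-\eta)_+ .
\]
Summing over the visits and applying Lemma~\ref{lem:avg}(ii) gives
\begin{equation}\label{eq:pair}
\sum_{i=1}^n\Big[\tfrac12\Delta+(\phi_h^{k_i}-\eps_h)_+\Big]
\le H+\Big(1+\frac1H\Big)\sum_{i=1}^n\Big[(\phi_{h+1}^{k_i}-\eps_{h+1})_++(2b_i-\eta)_+\Big].
\end{equation}
Since $b_i=b_1/\sqrt i$, the bonus terms satisfy
\begin{equation}\label{eq:bonus}
\sum_{i\ge1}(2b_i-\eta)_+\le\int_0^{4b_1^2/\eta^2}\Big(\frac{2b_1}{\sqrt s}-\eta\Big)\,ds=\frac{4b_1^2}{\eta}.
\end{equation}
Each episode visits exactly one pair at level $h$, so summing \eqref{eq:pair} over the at most $SA$ visited pairs proves the lemma.
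\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

Once errors are measured by their excess over a level-dependent threshold, the logarithmic regret of optimistic $Q$-learning follows from one telescoping inequality. We leave two directions open.

\paragraph{Other Bonuses}
Going below $H^5$ requires a different algorithm. It is natural to ask whether Lemma~\ref{lem:rec} can also replace the weighted sums in the variance-aware analyses of \citet{zheng} and \citet{zhang26}.

\paragraph{Discounted MDPs}
\citet{yang} also extend their analysis to a discounted variant of the algorithm, whose step size depends on $\gapmin$. We have not treated that extension.

\appendix

\section{Proofs of the By-products}

\begin{proof}[Proof of Proposition~\ref{prop:fine}]
In the proof of Lemma~\ref{lem:rec}, replace \eqref{eq:key} by
\[
\tfrac14\Delta+(\phi_h^k-\eps_h)_+\le\big(\tfrac34\Delta+\phi_h^k-\eps_h\big)_+\le\big((Q_h^k-Q_h^*)(x,a)-\eps_h-\tfrac14\Delta\big)_+ .
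\]
This holds for the same reasons, with $\frac14\Delta+\phi_h^k$ as the intermediate value when $\Delta>0$. The bonus terms become $(2b_i-\eta-\Delta/4)_+$, and by the computation in \eqref{eq:bonus} they sum to at most $4b_1^2/(\eta+\Delta/4)$. Summing over pairs and telescoping as before gives
\[
\E[\regret(K)]\le4e\sum_{x,a,h}\left(H+\frac{16c^2H^3\iota}{\Delta_h(x,a)+2\gapmin/H}\right)+2H .
\]
Each denominator is at most $3H$, so the fractions dominate the other terms up to a constant. Splitting the sum according to whether the gap is zero finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The example uses the over-exploration effect identified by \citet{sj}. Single out a state $g$. At level $1$, action $1$ earns $\Delta$ and leads to $g$. Every other choice, at every level, earns $0$ and leaves the state unchanged. The only positive gaps are $\Delta_1(x,a)=\Delta$ for $a\ne1$. The initial states cycle through the $S-1$ states other than $g$. The transitions are deterministic, so $\cE$ and \eqref{eq:total} hold surely.

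Fix $x\ne g$, and let $m$ be the number of episodes that start at $x$ with an action other than $1$. Each of them has regret $\Delta$, and no other episode visits $x$ at a level $h\ge2$. Put $\delta=2\Delta/(H-1)$ and suppose that $m\le Ab_1^2/\delta^2$.

Then at each level $h\ge2$, some action is taken in state $x$ at most $b_1^2/\delta^2$ times in the whole run, so all of its bonuses are at least $\delta$. Its $Q$-value is always either $H$ or an average of its targets. Downward induction therefore gives
\[
V_h^k(x)\ge(H+1-h)\,\delta\qquad\text{for all $k$ and }2\le h\le H+1 .
\]
The truncation at $H$ does not interfere, because these bounds are at most $2\Delta\le H$. In particular $V_2^k(x)\ge2\Delta$ for all $k$. Hence $Q_1^k(x,a)\ge2\Delta$ for $a\ne1$, and $V_1^k(x)\ge2\Delta$.

Since $V_1^*(x)=\Delta$ and $\eps_1=\Delta/2$, every episode that starts at $x$ adds at least $\Delta/2$ to $\Phi_1$. Thus $\Phi_1\ge\lfloor K/(S-1)\rfloor\Delta/2$. For large $K$ this contradicts \eqref{eq:total}, whose right side grows like $\log K$. So $m>Ab_1^2/\delta^2$ for every $x\ne g$, and
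\[
\regret(K)\ge(S-1)\,\Delta\,\frac{Ab_1^2}{\delta^2}=\frac{c^2(H-1)^2H^3(S-1)A\,\iota}{4\Delta}\ge\frac{c^2H^5SA\,\iota}{32\Delta}.\qedhere
\]
\end{proof}

\end{document}
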